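# Two gradients suffice for constant alternating regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In alternating Online Linear Optimization (OLO), a learner who selects $x^t$ pays $(c^t+c^{t-1})^\top x^t$. Cevher, Cutkosky, Kavis, Piliouras, Skoulakis and Viano proved that the regret can be kept to $\mathcal O(T^{1/3}\log^{4/3}(nT))$ on the $n$-dimensional simplex and to $\mathcal O(\rho\log T)$ on a ball of radius $\rho$. We give one short, self-contained proof of both theorems. The learner plays three times one gradient of a smoothed minimum, minus twice another, and the analysis compares two Hessians. The resulting bounds are $7\ln n+2$ and $20\rho$. The first has the optimal order, recently established by Tao and Zheng and by Zhang. The second depends on neither the horizon nor the dimension and is, to our knowledge, new.

## 1 Introduction

When two players take turns revising their strategies, each strategy is used twice: against the opponent's last move, which is known, and against the next one, which is not. Cevher et al. [3] discovered that this lets a player beat the usual $\sqrt T$ regret against any opponent. They treated the simplex and the ball with two unrelated constructions. Later work [6, 9, 11] shortened and sharpened the first, but did not recover the dimension-free logarithmic bound of the second. This note addresses the following question.

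**Q:** *Does one elementary argument account for both theorems?*

### 1.1 Alternating Online Linear Optimization

Fix a convex set $\mathcal D\subseteq\mathbb R^n$ and a norm $\|\cdot\|$, and put $c^0:=0$. In round $t$ the learner, who has seen $c^1,\dots,c^{t-1}$, picks $x^t\in\mathcal D$. The adversary then reveals any $c^t$ with $\|c^t\|\le1$. The *alternating regret* is

$$\mathcal R^{\rm alt}(T):=\sum_{t=1}^T(c^t+c^{t-1})^\top x^t-\min_{x\in\mathcal D}\sum_{t=1}^T(c^t+c^{t-1})^\top x .$$

As in [3], the norm is $\ell_\infty$ for the simplex and $\ell_2$ for the ball.

### 1.2 Our Contribution and Techniques

We answer **Q** with a single algorithm, given by a closed formula, whose alternating regret is at most

- $7\ln n+2$ on the simplex (Theorem 2.1);
- $20\rho$ on a ball of radius $\rho$ in any dimension (Theorem 2.2).

Let $f$ be a smooth concave approximation of $v\mapsto\min_{x\in\mathcal D}v^\top x$. Our potential, evaluated at two consecutive cumulative costs, is

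$$F(a,b):=3f(a+b)-f(2a)-f(2b),$$

and the learner plays its gradient in $a$. The term $f(2a)$ has weight $2$ in the gradient but weight $4$ in the Hessian. Because $3>2$, the gradient stays in $\mathcal D$. Because $3<4$, the potential is convex in $a$ near $b$, although $f$ is concave. Convexity bounds each round's cost by a difference of two values of $F$, and the symmetry of $F$ makes these differences telescope.

The table lists what each proof needs beyond a telescoping sum.

| Proof | Bound | Ingredients |
|---|---|---|
| Simplex [3] | $\mathcal O(T^{1/3}\log^{4/3}(nT))$ | Log-barrier analysis for two actions, a binary tree of learners, a coupling of random walks |
| Simplex [6, 10] | $\mathcal O(T^{1/3}\log^{2/3}n)$ | A regret identity with Bregman commutators, a third-derivative bound, a step size tuned to $T$ |
| Simplex [9] | $8\ln n$ | A scalar maximization in every round, a lemma identifying its solution as a fixed point, a Hessian computation for quadratically tilted weights |
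| Simplex [11] | $\mathcal O(\log n)$ | A variance-corrected potential, whose curvature involves derivatives of log-sum-exp up to order four |
| Ball [3] | $\mathcal O(\rho\log T)$ | Adaptive Follow the Regularized Leader, a case analysis over switching times, a second learner on shrinking domains |
| Both, this note | $7\ln n+2$ and $20\rho$ | The Hessian of $f$ changes by a factor of at most $4/3$ over a unit step |

### 1.3 Further Related Work

The closest works are those of Tao and Zheng [9] and Zhang [11]. They proved that the minimax alternating regret on the simplex is $\Theta(\log n)$, so we claim no new rate there. The outline of our telescoping step also appears in both papers, most explicitly in [11]: take a potential that is even in the last cost vector, and apply a tangent inequality along the segment from $c^{t-1}$ to $-c^t$.

What we add is the potential itself. With $L=a+b$ and $c=a-b$,

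$$F(a,b)=f(L)+\big[2f(L)-f(L+c)-f(L-c)\big].$$

Zhang's variance correction is a multiple of $-c^\top\nabla^2f(L)c$, and the bracket is its finite-difference counterpart. Differentiating the bracket twice produces only Hessians of $f$. This removes the higher-order estimates and lets the same argument work on the ball.

Bailey, Gidel and Piliouras [2] obtained constant regret for alternating gradient descent without constraints. Hait et al. [6] observed that the analysis of Wibisono, Tao and Piliouras [10] gives the $T^{1/3}$ rate for plain Hedge [5]. On the unit ball, the dimension-free bounds of [6] grow polynomially in $T$, and the general bound $\mathcal O(n\log(1+T/n))$ of [9, 11] depends on the dimension.

Two ideas come from outside this line of work. Playing the derivative of a separately concave or convex potential is the Burkholder method of Foster, Rakhlin and Sridharan [4]. Multiplicative comparison of nearby Hessians is familiar from self-concordant analysis [1, 7]. The two smoothed minima we use are standard; see [8] for smoothing in general.

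## 2 Preliminaries

We write $\Delta_n$ for the probability simplex in $\mathbb R^n$ and $\mathbb B(z,\rho)$ for the Euclidean ball with center $z$ and radius $\rho$. For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite. The cumulative costs are

$$S^t:=c^1+\dots+c^t,\qquad S^0=S^{-1}:=0 .$$

Our constants come from the inequality $e^{2/7}=1.3307\ldots<4/3$.

### 2.1 Statement of the Results

**Theorem 2.1.** *For $\mathcal D=\Delta_n$ there is an online algorithm such that $\mathcal R^{\rm alt}(T)\le7\ln n+2$ for every $T$ and all $c^1,\dots,c^T\in[-1,1]^n$.*

**Theorem 2.2.** *For $\mathcal D=\mathbb B(z,\rho)$ there is an online algorithm such that $\mathcal R^{\rm alt}(T)\le20\rho$ for every $T$ and all $c^1,\dots,c^T$ with $\|c^t\|_2\le1$.*

These imply Theorems 2.3 and 2.4 of [3], respectively, under the same hypotheses. The algorithms do not use $T$. They are deterministic, so the bounds also hold against adaptive adversaries.

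### 2.2 Alternating Game-Play

We recall the reduction from [3]. Alice has a cost matrix $A\in[-1,1]^{n\times m}$, and she and Bob revise their mixed strategies in the order $x^1,y^1,x^2,y^2,\dots$. Put $c^t:=Ay^t\in[-1,1]^n$. Her strategy $x^t$ meets $y^{t-1}$ (if $t>1$) and $y^t$, so it costs her $(c^t+c^{t-1})^\top x^t$. Her regret in the game up to Bob's $T$-th move is therefore $\mathcal R^{\rm alt}(T)$, and Theorem 2.1 applies.

**Corollary 2.3.** *Whatever Bob plays, Alice can keep her regret after each of his moves at most $7\ln n+2$.*

## 3 The Simplex case

We state the algorithm and its analysis for a general norm, so that Section 4 can reuse them.

**Definition 3.1.** A twice continuously differentiable function $f:\mathbb R^n\to\mathbb R$ is *stable* for $\|\cdot\|$ if it is $1$-Lipschitz in this norm and $H:=-\nabla^2f$ satisfies

$$3H(u)\preceq4H(v)\qquad\text{whenever }\|u-v\|\le1. \tag{1}$$

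> **Algorithm 1.** Given $f$, in round $t=1,2,\dots$ select
> $$x^t:=3\nabla f(S^{t-2}+S^{t-1})-2\nabla f(2S^{t-2}).$$

The two points at which the gradient is taken differ by $c^{t-1}$, so they are at distance at most $1$.

**Lemma 3.2.** *Let $f$ be stable, let $\|c^t\|\le1$ for all $t$, and put $L:=\sum_{t=1}^T(c^t+c^{t-1})=S^T+S^{T-1}$. Then Algorithm 1 satisfies*

$$\sum_{t=1}^T(c^t+c^{t-1})^\top x^t\le f(L)-f(0)+2 .$$

*Proof.* Let $F(a,b):=3f(a+b)-f(2a)-f(2b)$. Its Hessian in $a$ is $4H(2a)-3H(a+b)$. By (1), $F(\cdot,b)$ is therefore convex on the set $\{a:\|a-b\|\le1\}$.

Take $b=S^{t-1}$. The set contains $S^t$ and $S^{t-2}$, whose difference is $c^t+c^{t-1}$, and the gradient of $F(\cdot,b)$ at $S^{t-2}$ is $x^t$. The tangent inequality and the symmetry of $F$ give

$$(c^t+c^{t-1})^\top x^t\le F(S^t,S^{t-1})-F(S^{t-2},S^{t-1})=F(S^t,S^{t-1})-F(S^{t-1},S^{t-2}).$$

Summing over $t$ bounds the total cost by $F(S^T,S^{T-1})-F(0,0)$. Here $F(0,0)=f(0)$ and, since $f$ is $1$-Lipschitz,

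$$F(S^T,S^{T-1})=3f(L)-f(L+c^T)-f(L-c^T)\le f(L)+2.\qquad\square$$

### 3.1 Proof of Theorem 2.1

Run Algorithm 1 with the soft minimum, whose gradient is the Hedge distribution:

$$f(v):=-7\ln\sum_{i=1}^ne^{-v_i/7},\qquad\nabla f(v)=p(v),\qquad p_i(v):=\frac{e^{-v_i/7}}{\sum_je^{-v_j/7}} .$$

If $\|u-v\|_\infty\le1$, then passing from $v$ to $u$ changes the numerator and the denominator of $p_i$ by a factor of at most $e^{1/7}$ each. Hence

$$\tfrac34\,p_i(v)\le p_i(u)\le\tfrac43\,p_i(v)\qquad\text{for all }i. \tag{2}$$

*Feasibility.* The coordinates of $3p(u)-2p(v)$ sum to $1$, and they are nonnegative by the left inequality in (2). So $x^t\in\Delta_n$.

*Stability.* Since $\nabla f(v)\in\Delta_n$, the function $f$ is $1$-Lipschitz for $\|\cdot\|_\infty$. Moreover $H(v)=\frac17\big(\operatorname{diag}p(v)-p(v)p(v)^\top\big)$, so its quadratic form is a multiple of a variance:

$$w^\top H(v)w=\frac17\min_{\mu\in\mathbb R}\sum_{i=1}^np_i(v)(w_i-\mu)^2 .$$

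The right inequality in (2), applied term by term, gives (1).

*Regret.* We have $f(L)\le\min_iL_i=\min_{x\in\Delta_n}L^\top x$ and $f(0)=-7\ln n$. Lemma 3.2 yields $\mathcal R^{\rm alt}(T)\le7\ln n+2$. $\square$

## 4 The Ball case

Replacing each $x^t$ by $z+\rho x^t$ takes $\mathbb B(0,1)$ to $\mathbb B(z,\rho)$ and multiplies the regret by $\rho$, so it suffices to treat the unit ball. We run Algorithm 1 with

$$f(v):=-r(v),\qquad r(v):=\sqrt{18^2+\|v\|_2^2}.$$

Its derivatives are $\nabla f(v)=-v/r(v)$ and $H(v)=I/r(v)-vv^\top/r(v)^3$.

### 4.1 Proof of Theorem 2.2

*Stability.* As $r(v)$ is the Euclidean norm of the vector $(18,v)$, the function $r$ is $1$-Lipschitz and at least $18$. A step of length at most $1$ thus changes it by a factor of at most $19/18$.

Fix a unit vector $w$, and let $P$ be the orthogonal projection onto $w^\perp$. Then

$$w^\top H(v)w=\frac{r(v)^2-(w^\top v)^2}{r(v)^3}=\frac{r(Pv)^2}{r(v)^3}>0 .$$

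If $\|u-v\|_2\le1$, then also $\|Pu-Pv\|_2\le1$. Passing from $v$ to $u$ therefore changes this expression by a factor of at most $(19/18)^5<e^{5/18}<4/3$, which is (1).

*Feasibility.* Write $x^t=3\nabla f(u)-2\nabla f(v)$ with $\|u-v\|_2\le1$. For a unit vector $w$, define

$$\varphi(s):=w^\top\big[3\nabla f(u-sw)-2\nabla f(v-sw)\big].$$

By (1), $3H(u-sw)\succeq\frac94H(v-sw)$, and so

$$\varphi'(s)=w^\top\big[3H(u-sw)-2H(v-sw)\big]w\ge0 .$$

As $s\to\infty$ both gradients tend to $w$, so $\varphi(s)\to1$. Hence $w^\top x^t=\varphi(0)\le1$ for every unit vector $w$, that is, $\|x^t\|_2\le1$.

*Regret.* We have $f(L)\le-\|L\|_2=\min_{x\in\mathbb B(0,1)}L^\top x$ and $f(0)=-18$. Lemma 3.2 yields $\mathcal R^{\rm alt}(T)\le20$. $\square$

## 5 Conclusion

Both theorems of [3] follow, with bounds independent of $T$, from one tangent inequality for the potential $3f(a+b)-f(2a)-f(2b)$. It would be interesting to know for which other convex sets the function $v\mapsto\min_{x\in\mathcal D}v^\top x$ lies within a constant of a stable function.

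**Limitations:** We treat only linear costs and have not optimized the constants. Theorem 2.2 cannot extend to all bounded convex losses, for which $\Omega(\log T)$ alternating regret is unavoidable already on the disk [9, 11].
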